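# How Much Regularization Does Randomized Parallel Block Minimization Need?

Claude

*Autonomous unpublished manuscript*

[**Abstract**] The RPSUM algorithm updates $p$ randomly chosen blocks out of $K$ in parallel. Each update minimizes an upper approximation of the objective plus a proximal term $c\|z_i-x_i\|^2$. We determine, up to an absolute constant, the smallest $c$ that guarantees convergence. Let $G$ be the Lipschitz constant that measures the coupling between blocks. For approximations of fixed curvature, which include proximal gradient steps and exact minimization of quadratics, the threshold has order $Gp/\sqrt K$. In general it lies between $G\sqrt p/750$ and $G\sqrt p/4$ for all $3\le p\le K$, so it does not decay with $K$ at all. The lower bound comes from a finite-dimensional, smooth, strongly convex problem of bounded condition number on which parallel exact block minimization fails for every sequence of selected blocks.

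[**Key Words**] Block Coordinate Descent; Regularized Jacobi Method; Random Sampling; Convex Interpolation; Bounded Time-Stamps

## 1 Introduction

We study the composite problem

$$\min f(x)=g(x_1,\dots,x_K)+\sum_{i=1}^K h_i(x_i)\qquad\text{subject to } x_i\in X_i. \tag{1.1}$$

Here $X_i\subset\mathbb R^{n_i}$ is closed and convex, $X=X_1\times\dots\times X_K$, $g$ is convex and continuously differentiable, and each $h_i$ is closed, proper and convex.

Dai [6] proposed two synchronous methods for (1.1). PSUM updates all $K$ blocks at once, and RPSUM updates $p$ random ones. A selected block minimizes an upper approximation $u_i(\cdot\,;x)$ of $g$, plus $h_i$, plus $c\|\cdot-x_i\|^2$. The approximation may be $g(\cdot\,,x_{-i})$ itself. The only Lipschitz hypothesis is that $\nabla u_i(z;x)$ is $G$-Lipschitz in $x$.

### 1.1 Related Work

For exact minimization of all blocks, Deori, Margellos and Prandini [7] proved convergence when $c>\frac{K-1}{2K-1}\sqrt K L$, where $L$ is the Lipschitz constant of $\nabla g$; see also [1]. Using the upper approximations of Hong et al. [10], Dai [6] gave the conditions $c>\frac{K-1}{2K-1}\sqrt KG$ for PSUM and $c>\frac12\sqrt KG$ for RPSUM. Razaviyayn et al. [15] use the same Lipschitz hypothesis together with a relaxation step. None of these conditions depends on $p$. The recent analysis of Yang [19] requires a joint majorant on every selected subset.

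For linearized updates, random sampling is known to permit longer steps, under partial separability or a fixed quadratic majorant [3, 14, 16, 17]. Asynchronous coordinate descent admits on the order of $\sqrt K L_{\max}/L_{\rm res}$ overlapping updates, where $L_{\max}$ is the coordinate Lipschitz constant and $L_{\rm res}$, or a variant of it, is the analogue of $G$ [4, 12]. Cheung, Cole and Tao [5] showed this order to be tight, using a quadratic and an adversarial asynchronous schedule. In our notation, these results correspond to $c\asymp Gp/\sqrt K$.

Bolte and Pauwels [2] gave smooth convex examples on which the iterates of sequential block minimization do not converge. Our examples are strongly convex, and their objective values stay away from the optimum. We use the interpolation conditions of Taylor, Hendrickx and Glineur [18], which Goujaud, Taylor and Dieuleveut [9] used to construct cycles of the heavy-ball method. We also borrow the idea of bounded time-stamps from Israeli and Li [11], and a tournament of Erdős [8].

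### 1.2 Motivation

RPSUM is intended for $p\ll K$. A small random set of blocks should interact weakly, so one expects to need little regularization.

This is true for quadratics. Suppose the Hessian of $g$ lies between $\mu I$ and $LI$, take $c=0$, and let $d$ collect the exact block steps. The standard calculation (cf. [14, 16]) gives

$$\mathbb E f(x^+)\le f(x)-\frac p{2K}\Big(\mu-\frac{p-1}{K-1}(L-\mu)\Big)\|d\|^2 .$$

For fixed $p$ and fixed condition number, no regularization is needed once $K$ is large.

The discussion in [6] observes that a smaller $c$ speeds up the method until it diverges, and that random selection did no better than cyclic selection. This suggests a question. *For the general approximations that RPSUM allows, how much does random sampling lower the value of $c$ needed for convergence?*

### 1.3 Contributions

Let $c^*(p,K)$ be the threshold on $c/G$ for almost sure convergence, defined in Section 2.3. Throughout this list, $3\le p\le K$.

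1. Our main result is
$$\frac{\sqrt p}{750}\le c^*(p,K)\le\frac{\sqrt p}{4}. \tag{1.2}$$
Above the upper bound, every choice of $p$ blocks gives descent. Below the lower bound, a single problem defeats every selection rule, whether random, cyclic or greedy. Thus $p$ blocks drawn from an arbitrarily large pool need as much regularization, up to a constant, as the full Jacobi method on $p$ blocks.

2. For approximations of fixed curvature, the threshold $c^*_{\rm fix}$ satisfies
$$\frac{p-2}{4\sqrt{K-1}}\le c^*_{\rm fix}(p,K)\le\min\Big\{\frac{p-1}{4\sqrt{K-p+1}},\frac{\sqrt p}4\Big\}. \tag{1.3}$$
This is the order suggested by [4, 5, 12], with the sharp constant when $1\ll p\ll K$. By (1.2), that order does not extend to exact block minimization.

3. The failure does not require constraints. For every $K\ge3$ there is an unconstrained problem of condition number at most $71$ on which plain parallel block minimization ($c=0$) fails whenever each iteration updates at least three blocks. For $c\le G\sqrt p/9000$, unconstrained problems can stall for a time exponential in the block dimension.

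The upper bounds refine standard descent arguments. The main new ingredient is the construction behind the lower bounds.

### 1.4 Outline

Section 2 gives the assumptions and defines the threshold. Section 3 proves the upper bound in (1.2) and both bounds in (1.3). Section 4 constructs the counterexamples, and Section 5 discusses their scope.

## 2 The RPSUM Algorithm and Its Threshold

### 2.1 Preliminaries

Write $[K]=\{1,\dots,K\}$. The vector $(z,x_{-i})$ is $x$ with block $i$ replaced by $z$. For $S\subset[K]$, $x_S$ is the restriction of $x$ to the blocks in $S$, padded with zeros when necessary. A $\mu$-strongly convex function with $L$-Lipschitz gradient has condition number at most $L/\mu$.

### 2.2 Main Assumptions

**Assumption A.** The starting point $x^0\in X$ has $f(x^0)<\infty$, and $\{x\in X: f(x)\le f(x^0)\}$ is bounded.

By convexity, all level sets are then bounded. Fix a minimizer $x^*$ and put $\Delta(x)=f(x)-f(x^*)$.

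**Assumption B.** Each $u_i(\cdot\,;x)$ is convex and differentiable. There is $G>0$ such that, for all $i$, all $x,y\in X$ and all $z\in X_i$:

1. $u_i(x_i;x)=g(x)$;
2. $u_i(z;x)\ge g(z,x_{-i})$;
3. $\nabla u_i(x_i;x)=\nabla_i g(x)$;
4. $\|\nabla u_i(z;x)-\nabla u_i(z;y)\|\le G\|x-y\|$.

These are the four conditions of [6], to which we have added convexity of $u_i$. We call $u_i(z;x)=g(z,x_{-i})$ the *exact* approximation. The next assumption is used only where stated.

**Assumption C (Fixed Curvature).** $u_i(z;x)=\psi_i(z)+\langle a_i(x),z\rangle+b_i(x)$, with $\psi_i$ independent of $x$.

It holds for the exact approximation of a quadratic. For any $g$, it also holds for the linearization $g(x)+\langle\nabla_ig(x),z-x_i\rangle+\frac{L}2\|z-x_i\|^2$ used in the experiments of [6].

### 2.3 The RPSUM Algorithm

Define

$$\hat x_i=\operatorname*{argmin}_{z\in X_i}\ u_i(z;x)+h_i(z)+c\|z-x_i\|^2,\qquad d(x)=\hat x-x.$$

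**Algorithm 1 (RPSUM).** For $t=0,1,\dots$

1. Choose a uniformly random set $S_t\subset[K]$ of size $p$, independently of the past.
2. Set $x^{t+1}=x^t+d(x^t)_{S_t}$.

This is the sampling model analyzed in [6, Section 3.2]. The case $p=K$ is PSUM.

Let $c^*(p,K)$ be the infimum of all $\gamma\geq0$ with the following property: whenever Assumptions A and B hold, with any finite block dimensions, and $c>\gamma G$, we have $\Delta(x^t)\to0$ almost surely. Define $c^*_{\rm fix}(p,K)$ in the same way with Assumption C added.

## 3 Convergence Analysis for RPSUM

In this section $c>0$, Assumptions A and B hold, and $x\in X$ has finite objective value. Put

$$\delta_i(x)=u_i(x_i;x)+h_i(x_i)-u_i(\hat x_i;x)-h_i(\hat x_i),\qquad \delta(x)=\sum_{i}\delta_i(x).$$

The subproblem defining $\hat x_i$ is $2c$-strongly convex, so

$$\delta_i(x)\ge 2c\|d_i(x)\|^2. \tag{3.1}$$

### 3.1 Sufficient Conditions

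**Proposition 3.1.** If $x+v\in X$ and $S\subset[K]$, then

$$\Big|g(x+v_S)-g(x)-\sum_{i\in S}\big[u_i(x_i+v_i;x)-u_i(x_i;x)\big]\Big|\le\frac{G\sqrt{|S|}}2\|v_S\|^2, \tag{3.2}$$

$$\langle\nabla g(x+v_S)-\nabla g(x),v_{S^c}\rangle\le G\sqrt{|S|}\,\|v_S\|\,\|v_{S^c}\|. \tag{3.3}$$

*Proof.* By B.3, the expression inside the absolute value equals

$$\int_0^1\sum_{i\in S}\langle\nabla u_i(x_i+\tau v_i;x+\tau v_S)-\nabla u_i(x_i+\tau v_i;x),v_i\rangle\,d\tau .$$

Now (3.2) follows from B.4 and $\sum_{i\in S}\|v_i\|\le\sqrt{|S|}\|v_S\|$.

Let $w=sv_{S^c}$ with $0<s\le1$. By B.3 and B.4 again,

$$\begin{aligned}&g(x+v_S+w)-g(x+w)-g(x+v_S)+g(x)\\&\quad=\int_0^1\sum_{i\in S}\langle\nabla_ig(x+\tau v_S+w)-\nabla_ig(x+\tau v_S),v_i\rangle\,d\tau\le G\|w\|\sqrt{|S|}\|v_S\|.\end{aligned}$$

Dividing by $s$ and letting $s\to0$ gives (3.3). □

**Lemma 3.1 (Sufficient Descent).** Let $d=d(x)$. For every $S$ with $|S|\le p$,

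$$f(x+d_S)\le f(x)-\Big(1-\frac{G\sqrt p}{4c}\Big)\sum_{i\in S}\delta_i(x).$$

*Proof.* By (3.2), $f(x+d_S)\le f(x)-\sum_{i\in S}\delta_i(x)+\frac12G\sqrt p\|d_S\|^2$. Apply (3.1). □

**Lemma 3.2 (Expected Sufficient Descent).** Under Assumption C, a uniformly random $S$ of size $p$ satisfies

$$\mathbb Ef(x+d_S)\le f(x)-\frac pK\Big(1-\frac{G(p-1)}{4c\sqrt{K-p+1}}\Big)\delta(x).$$

*Proof.* Draw the elements of $S$ one at a time. Let $I$ consist of the first $j$, let $i$ be the next one, and put $y=x+d_I$. Since $y_i=x_i$, B.3 and Assumption C give $a_i(y)-a_i(x)=\nabla_ig(y)-\nabla_ig(x)$. Then B.1 and B.2 give

$$f(\hat x_i,y_{-i})-f(y)\le-\delta_i(x)+\langle\nabla_ig(y)-\nabla_ig(x),d_i\rangle .$$

Given $I$, the index $i$ is uniform on $I^c$. By (3.3) and Cauchy–Schwarz, the last term has expectation at most

$$\frac{G\sqrt j}{K-j}\,\mathbb E\big[\|d_I\|\|d_{I^c}\|\big]\le\frac{G\sqrt j}{K-j}\cdot\frac{\sqrt{j(K-j)}}K\|d\|^2\le\frac{Gj\,\|d\|^2}{K\sqrt{K-p+1}}.$$

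Sum over $j=0,\dots,p-1$ and apply (3.1). □

**Lemma 3.3 (Cost-to-Go Estimate).** Let $\Gamma=2c+G\sqrt K$. If $\Delta(x)>0$, then

$$\delta(x)\ge\frac{\Delta(x)^2}{2\big(\Delta(x)+\Gamma\|x-x^*\|^2\big)}.$$

*Proof.* Let $y=x+\tau(x^*-x)$ with $\tau\in[0,1]$. Compare $\hat x_i$ with $y_i$ in each subproblem, and use (3.2) with $S=[K]$. This gives

$$\delta(x)\ge f(x)-f(y)-\tfrac\Gamma2\|y-x\|^2\ge\tau\Delta(x)-\tfrac\Gamma2\tau^2\|x-x^*\|^2 .$$

Take $\tau=\Delta(x)/(\Delta(x)+\Gamma\|x-x^*\|^2)$. □

**Theorem 3.1.** Let $\gamma=\sqrt p/4$. Under Assumption C, one may instead take $\gamma=\frac{p-1}{4\sqrt{K-p+1}}$. If $c>\gamma G$, then $\Delta(x^t)\to0$ almost surely. If, in addition, all possible iterates lie within distance $R$ of $x^*$, then

$$\mathbb E\Delta(x^t)\le\frac Kp\cdot\frac{2(\Delta(x^0)+\Gamma R^2)}{(1-\gamma G/c)\,t},\qquad t\ge1 .$$

Such an $R$ exists when $\gamma=\sqrt p/4$, and also when $X$ is bounded.

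*Proof.* Put $\eta=\frac pK(1-\gamma G/c)$. By Lemma 3.1 or Lemma 3.2,

$$\mathbb E[\Delta(x^{t+1})\mid x^0,\dots,x^t]\le\Delta(x^t)-\eta\,\delta(x^t).$$

Thus $\Delta(x^t)$ is a nonnegative supermartingale and $\sum_t\mathbb E\delta(x^t)<\infty$. Almost surely, the iterates stay in some level set and $\delta(x^t)\to0$. Lemma 3.3 then gives $\Delta(x^t)\to0$.

Let $e_t=\mathbb E\Delta(x^t)\le e_0$. The function $s\mapsto s^2/(s+\Gamma R^2)$ is convex for $s\geq 0$, so Lemma 3.3 and Jensen's inequality give

$$e_{t+1}\le e_t-\frac{\eta e_t^2}{2(e_0+\Gamma R^2)}.$$

While $e_{t+1}>0$, this implies $1/e_{t+1}\ge1/e_t+\eta/(2(e_0+\Gamma R^2))$, which proves the rate. When $\gamma=\sqrt p/4$, Lemma 3.1 keeps every iterate in the initial level set. □

### 3.2 Sharpness under Fixed Curvature

The following quadratic is, up to scaling, the one used in [5].

**Proposition 3.2.** For $3\le p\le K$, we have $c^*_{\rm fix}(p,K)\ge\frac{p-2}{4\sqrt{K-1}}$.

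*Proof.* Take unconstrained scalar blocks and $f=g=\frac12s^2+\frac\varepsilon2\|x\|^2$, where $s=\sum_ix_i$. The exact approximations satisfy Assumptions B and C with $G=\sqrt{K-1}$. The steps are $d_i=-(s+\varepsilon x_i)/\ell$, where $\ell=1+\varepsilon+2c$.

Suppose $4c<p-2$. Fix $1<r<\frac p{1+2c}-1$ and put $C=\max\{1,\frac1{r-1}\}$. Choose $\varepsilon>0$ so small that $p(1-\varepsilon C)/\ell-1\ge r$. If $\|x\|_\infty\le C|s|$, then updating any $p$ blocks gives

$$|s^+|\ge r|s|,\qquad \|x^+\|_\infty\le(C+1)|s|\le C|s^+| .$$

Hence the iterates diverge from $x^0=(1,\dots,1)$. □

Together with Theorem 3.1, this proves (1.3).

## 4 Nonconvergence for Every Selection Rule

Throughout this section $3\le p\le K$, $h_i=0$, and the approximations are exact. All blocks lie in one Euclidean space $V$. The sets $S_t$ are **arbitrary** subject to $|S_t|\ge p$, and $c=0$ is allowed.

The position of a block will encode when it was last updated. Each block's best response will be to move to the position that follows the newest one in use. One such move lowers $f$. When $p$ blocks make it together, they recreate the previous situation one time step later. This resembles the herd effect in load balancing with stale information [13].

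### 4.1 Interpolation and Averaging

The first tool is a form of the interpolation theorem of [18]. We include a proof because we also need it for infinite sets.

**Proposition 4.1.** Let $Y$ be a nonempty subset of a Euclidean space $W$. Suppose $m:Y\to W$ and $\beta:Y\to\mathbb R$ satisfy, for all $y,y'\in Y$,

$$\beta(y')-\beta(y)+\langle m(y),y-y'\rangle\le\tfrac3{10}\|y-y'\|^2, \tag{4.1}$$

$$\big\|\tfrac9{10}(y-y')-\tfrac43(m(y)-m(y'))\big\|^2\le3\|y-y'\|^2. \tag{4.2}$$

Then there is a convex $H:W\to\mathbb R$ with $30$-Lipschitz gradient such that $\nabla H(y)=\frac9{10}y-\frac43m(y)$ on $Y$.

*Proof.* Put $v_y=\frac9{10}y-\frac43m(y)$ and $H_y=\frac9{20}\|y\|^2-\frac43\beta(y)$. The hypotheses give

$$H_{y'}-H_y-\langle v_y,y'-y\rangle\ge\tfrac1{20}\|y-y'\|^2\ge\tfrac1{60}\|v_y-v_{y'}\|^2 .$$

Define $\varphi(v)=\sup_{y\in Y}\{\langle v,y\rangle-H_y+\frac1{60}\|v-v_y\|^2\}$. By the displayed inequality, the supremum at $v=v_y$ is attained at $y$. Hence $\varphi$ is closed, proper and $\frac1{30}$-strongly convex, and $y\in\partial\varphi(v_y)$. Its conjugate $H=\varphi^*$ has the required properties. □

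Interpolation alone gives only $G=O(1)$. We reduce this to $O(p^{-1/2})$ by averaging functions that each see a small fraction of the blocks.

Fix $0<\pi\le1$, and let $T\subset[K]$ contain each index independently with probability $\pi$. Write $\mathbb E_i$ for expectation conditional on $i\in T$. The set $T$ serves only to define a deterministic objective and is unrelated to $S_t$.

**Proposition 4.2.** For nonempty $T$, let $H_T:V^T\to\mathbb R$ be convex with $30$-Lipschitz gradient, and put $H_\emptyset=0$. Define

$$g_0(x)=\tfrac1{20}\|x\|^2+\tfrac1\pi\,\mathbb E H_T(x_T),\qquad g_1(x)=g_0(x)+\tfrac16\|x\|^2 .$$

These functions are $\mu$-strongly convex with $(30+\mu)$-Lipschitz gradient, where $\mu=\frac1{10}$ and $\mu=\frac{13}{30}$ respectively. Their condition numbers are therefore at most $301$ and $71$. Their exact approximations satisfy Assumption B with $G=15\sqrt\pi$.

*Proof.* We have $H_T(x_T+v_T)\le H_T(x_T)+\langle\nabla H_T(x_T),v_T\rangle+15\|v_T\|^2$ and $\mathbb E\|v_T\|^2=\pi\|v\|^2$. So the convex function $\frac1\pi\mathbb EH_T(x_T)$ has $30$-Lipschitz gradient, which proves the first claim. Moreover,

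$$\nabla_ig_0(x)=\tfrac1{10}x_i+\mathbb E_i\nabla_iH_T(x_T). \tag{4.3}$$

By cocoercivity, $\nabla H_T-15\,\mathrm{Id}$ is $15$-Lipschitz. If $v_i=0$, it follows that

$$\|\nabla_ig_0(x+v)-\nabla_ig_0(x)\|\le15\,\mathbb E_i\|v_T\|\le15\sqrt\pi\,\|v\|,$$

and the same holds for $g_1$. This is B.4. The other conditions are immediate. □

Suppose each $H_T$ comes from Proposition 4.1 with data on a set $Y_T$. If $y_T\in Y_T$ for every $T\ni i$, then (4.3) becomes

$$\nabla_ig_0(y)=y_i-\tfrac43\,\mathbb E_i\,m_i(y_T). \tag{4.4}$$

We also need a binomial estimate. For a set $I\not\ni i$ of at least $p-1$ indices,

$$\Pr\big(|T\cap I|\le1\mid i\in T\big)\le(1-\pi)^{p-2}\big(1+(p-2)\pi\big). \tag{4.5}$$

The right side is zero if $\pi=1$. It is at most $(1+s)e^{-s}$ if $(p-2)\pi\ge s\ge0$.

### 4.2 Stalling for an Exponentially Long Time

We begin with a simpler construction, in which positions are never reused.

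**Theorem 4.1.** Let $N\ge1$ and $n\ge10^4\ln(N+1)$. There are an unconstrained problem on $(\mathbb R^n)^K$, with condition number at most $71$ and $G=45/\sqrt p$, and a point $x^0$ with the following property. For every $0\le c\le G\sqrt p/9000$ and every sequence $(S_t)$,

$$\tfrac13\le\Delta(x^t)\le2400K\qquad\text{for all }0\le t<N .$$

*Proof.* Choose unit vectors $q_0,\dots,q_N\in V=\mathbb R^n$ with $|\langle q_s,q_t\rangle|\le0.02$ for $s\ne t$. Normalized random sign vectors have this property with positive probability, because each pair fails with probability at most $2e^{-n/5000}$ by Hoeffding's inequality.

A point has *stamp* $s$ if it lies within $0.02$ of $q_s$. Points with different stamps are at distance between $1.36$ and $1.47$.

*The data.* Let $Y_T$ consist of those $y\in V^T$ in which every block has a stamp and the largest stamp $s$ occurs exactly once. Call that block the *mover*. Call $y$ *marked* if stamp $s-1$ occurs at least twice.

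For marked $y$, let $m(y)$ equal $q_s$ in the mover's block and zero elsewhere, and let $\beta(y)=\langle m(y),y\rangle-\frac12$. For unmarked $y$, put $m(y)=0$ and $\beta(y)=0$.

*The interpolation conditions.* If $y$ and $y'$ have the same stamps block by block, then $m(y)=m(y')$ and the left side of (4.1) is zero. Both conditions hold.

Otherwise $D=\|y-y'\|^2\ge1.36^2$, so $\frac3{10}D>0.55$. For marked $y$ and any $w\in Y_T$, we have $\langle m(y),y\rangle\ge0.98$ and $-0.04\le\langle m(y),w\rangle\le1.02$. If at most one of $y,y'$ is marked, the left side of (4.1) is therefore at most $0.54$.

If both are marked, the left side equals $\langle m(y'),y'\rangle-\langle m(y),y'\rangle$. Let $i$ be the mover of $y$, with stamp $s$.

* If $y_i'$ has stamp $s$, the left side is at most $0.04$.
* Otherwise it is at most $1.06$, and the stamps must also differ outside block $i$. Indeed, if they agreed there, the largest stamp of $y'_{-i}$ would be $s-1$ and would be repeated. As $y'$ is marked, $y'_i$ would then have stamp $s$. Hence $\frac3{10}D>1.1$.

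This proves (4.1). For (4.2), use $\langle m(y)-m(y'),y-y'\rangle\ge-0.08$ and $\|m(y)-m(y')\|^2\le2.04$. The left side of (4.2) is at most $0.81D+0.192+3.63\le3D$.

*The iteration.* Take $\pi=\min\{1,9/p\}$ and $f=g_1$. Then $G=45/\sqrt p$ is valid, and the range of $c$ is $[0,\frac1{200}]$.

Suppose $t<N$, all blocks of $x$ have stamps at most $t$, and at least $p$ of them have stamp $t$. For $t=0$ this holds at $x^0=(q_0,\dots,q_0)$. Fix $i$. By (4.4), every $z$ with stamp $t+1$ satisfies

$$\nabla_if(z,x_{-i})=\tfrac43(z-Pq_{t+1}).$$

Here $P$ is the probability, given $i\in T$, that $(z,x_{-i})_T$ is marked. It does not depend on $z$, and (4.5) gives $P\ge1-8e^{-7}>0.992$.

Put $\omega=3c/(2+3c)\le0.0075$ and $z=(1-\omega)Pq_{t+1}+\omega x_i$. Then $\|z-q_{t+1}\|\le0.008+1.47\omega<0.02$, so $z$ has stamp $t+1$. It also satisfies $\nabla_if(z,x_{-i})+2c(z-x_i)=0$. Thus $\hat x_i=z$, and the next iterate satisfies our supposition at time $t+1$.

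Finally, $Pq_{t+1}$ minimizes $f(\cdot\,,x_{-i})$ and lies at distance between $1.36$ and $1.47$ from $x_i$. Strong convexity gives $\Delta(x)\ge\frac{13}{60}\cdot1.36^2>\frac13$. Smoothness gives $\|\nabla_if(x)\|\le45$ for every $i$, so $\Delta(x)\le\frac{15}{13}\|\nabla f(x)\|^2\le2400K$. □

### 4.3 Stalling Forever

To obtain nonconvergence in finite dimension, we must reuse stamps. A periodic counter is not enough, because many blocks may stay unselected for a whole period. Following the idea of [11], we choose each new name to dominate all the names still in use.

A typical set $T$ sees only some of those names. We therefore let the rare set $T=[K]$ write them down with a tiny amplitude. Later iterations amplify this record until it can determine the next name.

**Names.** There is a finite set $\mathcal N$ with an asymmetric relation $\succ$ in which every set of at most $K+1$ elements is dominated by a single element [8]. Indeed, a random tournament on $r$ vertices fails this property with probability at most $\binom r{K+1}(1-2^{-K-1})^{r-K-1}$, which tends to zero. Fix a map $\nu:2^{\mathcal N}\to\mathcal N$ such that

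$$\nu(A)\succ a\quad\text{for all }a\in A,\text{ whenever }|A|\le K+1 .$$

We never use transitivity of $\succ$.

**Positions.** Put $\pi=\min\{1,6/p\}$ and $\lambda_k=(2/3)^{(M-k)/2}$ for $1\le k\le M$. Choose $M\geq2$ so large that $\pi^{1-K}\lambda_1\le\frac1{20}$. Let $V$ have an orthonormal basis consisting of vectors $e_{a,k}$ and $e_{a,k,A}$, where $a\in\mathcal N$, $1\le k\le M$ and $A\subset\mathcal N$. Let $Q$ be the set of unit vectors

$$q(a,k,A)=\sqrt{1-\lambda_k^2}\;e_{a,k}+\lambda_k\,e_{a,k,A}.$$

This point has *name* $a$, *level* $k$, *stamp* $(a,k)$ and *record* $A$. Points with different stamps are orthogonal. Distinct points with the same stamp $(a,k)$ are at squared distance $2\lambda_k^2$. Since $\lambda_M=1$,

$$\|q-q'\|^2<2\ \Longrightarrow\ q,q'\text{ have the same stamp, and }q=q'\text{ if their level is }M. \tag{4.6}$$

Say that $(a,k)$ *dominates* $(a',k')$ if $a\succ a'$, or if $a=a'$ and $k>k'$. This relation is asymmetric.

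**Admissible states.** Call $x\in Q^K$ *admissible* if there are a stamp $(a,k)$ and a set $A^*$ of at most $K+1$ names such that:

1. the set $J$ of blocks with stamp $(a,k)$ has at least $p$ elements, and $(a,k)$ dominates every other stamp in $x$;
2. the records of any two distinct blocks of $J$ have union $A^*$;
3. $A^*$ contains the name of every block.

The state $x$ determines $(a,k)$, $J$ and $A^*$. For any name $a$, the state $x^0$ with all blocks equal to $q(a,1,\{a\})$ is admissible. The intended update of block $i$ is

$$\sigma_i(x)=\begin{cases}q(a,k+1,A^*),&k<M,\\[2pt] q\big(b,1,\{b\}\cup\{\text{name of }x_j:j\ne i\}\big),\quad b=\nu(A^*),&k=M.\end{cases}$$

**Lemma 4.1 (Invariance).** Let $x$ be admissible. The stamp of $\sigma_i(x)$ dominates every stamp in $x$. If $|S|\ge p$, replacing $x_i$ by $\sigma_i(x)$ for all $i\in S$ gives an admissible state.

*Proof.* If $k<M$, the stamp $(a,k+1)$ dominates $(a,k)$ and every stamp that $(a,k)$ dominates. The new state is admissible with the same $A^*$.

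If $k=M$, then $b$ dominates every name in $x$ by condition 3. The records of two distinct updated blocks have union $\{b\}\cup\{\text{names in }x\}$. This set has at most $K+1$ elements and contains every name in the new state. □

**The data.** For nonempty $T$, let

$$Y_T=\{(\sigma_i(x),x_{-i})_T:\ x\text{ admissible},\ i\in T\}.$$

In each $y\in Y_T$, block $i$ is the unique block whose stamp dominates the stamps of all the other blocks. We call it the *mover*. Call $y$ *marked* if both of the following hold.

* **(M1)** Some stamp $(a,k)$ occurs at least twice in $y_{-i}$ and dominates every other stamp in $y_{-i}$. Call the two lowest-indexed blocks with this stamp the *witnesses*, and let $A_1,A_2$ be their records.
* **(M2)** The mover's stamp is $(a,k+1)$ if $k<M$, and $(\nu(A_1\cup A_2),1)$ if $k=M$.

We use two consequences of admissibility.

* **(F1)** The point $(\sigma_i(x),x_{-i})_T$ is marked whenever $T$ contains $i$ and two blocks of $J\setminus\{i\}$.
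* **(F2)** If $y$ is marked and $k<M$, the mover's record is $A_1\cup A_2$. Indeed, a mover with stamp $(a,k+1)$ can only come from an admissible state with dominant stamp $(a,k)$, and condition 2 applies to that state.

For unmarked $y$, put $m(y)=0$ and $\beta(y)=0$. For marked $y$ with mover $y_i=q(b,l,B)$, put $\beta(y)=\frac12$, and let $m(y)$ vanish outside block $i$, with

$$m_i(y)=\sqrt{1-\lambda_l^2}\;e_{b,l}+\kappa\lambda_l\,e_{b,l,B},\qquad \kappa=\begin{cases}1,&l\ge2,\\0,&l=1,\ T\ne[K],\\ \pi^{1-K},&l=1,\ T=[K].\end{cases}$$

All coordinates are nonnegative, and $y_i$ maximizes both $\langle e_{b,l},\cdot\rangle$ and $\langle e_{b,l,B},\cdot\rangle$ over $Q$. Together with the choice of $M$, this gives, for marked $y$ and all $y'\in Y_T$,

$$\|m_i(y)-y_i\|\le0.05,\qquad 0\le\langle m(y),y'\rangle\le\langle m(y),y\rangle\le\|m(y)\|\le1.05. \tag{4.7}$$

**Lemma 4.2 (Compatibility).** These data satisfy (4.1) and (4.2) on every $Y_T$.

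*Proof.* We first describe nearby pairs. Let $y$ be marked, with mover $i$ and witness stamp $(a,k)$. Let $y'\in Y_T$, and put

$$r=\|y_{-i}-y'_{-i}\|^2,\qquad s=\|y_i-y_i'\|^2\le2 .$$

Suppose $r<2$. By (4.6), the stamps of $y$ and $y'$ agree outside block $i$. No block $j\ne i$ can be the mover of $y'$, because a witness other than $j$ has a stamp equal to or dominating that of $j$. So $y'$ has mover $i$ and satisfies (M1) with the same witnesses.

Condition (M2) prescribes the same stamp for $y'$ as for $y$. When $k=M$, this holds because the witnesses are unchanged, by (4.6). Hence $y'$ is marked exactly when $y'_i$ has the stamp of $y_i$. In that case one of the following holds.

* **(a)** $k<M$. Then $m_i(y)=y_i$ and $m_i(y')=y'_i$. If $s>0$, then (F2) shows that the record of some witness differs between $y$ and $y'$. So $r\ge2\lambda_k^2$, while $s=2\lambda_{k+1}^2=3\lambda_k^2$. Thus $s\le\frac32r$ in all cases.
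* **(b)** $k=M$. Then $m(y)=m(y')$ and $\langle m(y),y-y'\rangle=0$. For $T\ne[K]$, this follows from $\kappa=0$. For $T=[K]$, the mover's record is determined by the names of the blocks, so $y_i=y'_i$.

Now take any $y,y'\in Y_T$ and put $D=\|y-y'\|^2$. We have shown that if $D<2$, then either both points are unmarked, or both are marked and (a) or (b) holds.

Let $\Phi$ be the left side of (4.1). There are four cases.

1. If neither point is marked, then $\Phi=0$.
2. If exactly one is marked, then $D\ge2$, and (4.7) gives $\Phi\le0.55\le\frac3{10}D$.
3. If both are marked and $r<2$, then $\Phi=s/2\le\frac3{10}(r+s)$ in case (a), and $\Phi=0$ in case (b).
4. If both are marked and $r\ge2$, then (4.7) gives $\Phi\le s/2+0.05\sqrt s\le\frac3{10}s+0.48\le\frac3{10}(r+s)$.

This proves (4.1).

For (4.2), note that $\langle m(y)-m(y'),y-y'\rangle\ge0$ by (4.7). If $D<2$, the description above gives $\|m(y)-m(y')\|^2\le D$. If $D\ge2$, nonnegativity of the coordinates gives $\|m(y)-m(y')\|^2\le2\cdot1.05^2\le\frac65D$. The left side of (4.2) is therefore at most $(0.81+\frac{16}9\cdot\frac65)D\le3D$. □

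**Theorem 4.2.** There are a finite-dimensional problem over a product of polytopes, with condition number at most $301$ and $G=37.5/\sqrt p$, and a point $x^0$ with the following property. For every $0\le c\le G\sqrt p/750$ and every sequence $(S_t)$,

$$\Delta(x^t)\ge\tfrac1{10}\qquad\text{for all }t\ge0 .$$

*Proof.* Apply Propositions 4.1 and 4.2 to the data above. Take $f=g_0$, $X_i=\operatorname{conv}Q$, and an admissible $x^0$. Since $15\sqrt6<37.5$, the stated $G$ is valid. The range of $c$ is $[0,\frac1{20}]$.

Let $x$ be admissible, fix $i$, and put $y=(\sigma_i(x),x_{-i})$, with $y_i=q(b,l,B)$. Let $P$ be the probability, given $i\in T$, that $y_T$ is marked. By (F1) and (4.5), $P\ge1-5e^{-4}>0.9$.

If $l\ge2$, then $\mathbb E_i\,m_i(y_T)=Py_i$. Suppose instead that $l=1$. The event $T=[K]$ has conditional probability $\pi^{K-1}$, and $y$ is marked because $|J\setminus\{i\}|\ge2$. Hence

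$$\mathbb E_i\,m_i(y_T)=P\sqrt{1-\lambda_1^2}\;e_{b,1}+\lambda_1e_{b,1,B}=Py_i+(1-P)\lambda_1e_{b,1,B}.$$

In both cases, (4.4) gives

$$\nabla_if(y)=-\rho\,y_i-\rho'e_{b,l,B},\qquad\rho=\tfrac43P-1\ge\tfrac15,\qquad0\le\rho'\le\tfrac43(1-P). \tag{4.8}$$

By Lemma 4.1, $x_i$ and $y_i$ have different stamps, so they are orthogonal. Thus, for every $q\in Q$,

$$\langle\nabla_if(y)+2c(y_i-x_i),\,q-y_i\rangle\ge(\rho-2c)\big(1-\langle y_i,q\rangle\big)-2c\langle x_i,q\rangle .$$

If $q$ has the stamp of $y_i$, then $\langle x_i,q\rangle=0$ and the right side is nonnegative. Otherwise $\langle y_i,q\rangle=0$, and the right side is at least $\rho-4c\ge0$.

So $y_i$ satisfies the optimality condition of the strongly convex subproblem over $\operatorname{conv}Q$. That is, $\hat x_i=\sigma_i(x)$. By Lemma 4.1, every iterate is admissible.

The case $c=0$ shows that $y_i$ also minimizes $f(\cdot\,,x_{-i})$ over $X_i$. By strong convexity, every admissible $x$ therefore satisfies

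$$\Delta(x)\ge f(x)-f(y)\ge\tfrac1{20}\|x_i-y_i\|^2=\tfrac1{10}.\qquad\square$$

Theorems 3.1 and 4.2 together prove (1.2).

**Corollary 4.1.** For every $K\ge3$, there are a finite-dimensional unconstrained problem with $K$ blocks and condition number at most $71$, and a point $x^0$, with the following property. Parallel exact block minimization with $c=0$ has $\Delta(x^t)\ge\frac{13}{30}$ for all $t$, whenever each iteration updates at least three blocks.

*Proof.* Use the construction with $p=3$, so that $\pi=P=1$. Then (4.8) reads $\nabla_ig_0(y)=-\frac13y_i$, and hence $\nabla_ig_1(y)=0$. For $f=g_1$, the unconstrained block minimizer at an admissible state is therefore $\sigma_i(x)$. Lemma 4.1 and $\frac{13}{30}$-strong convexity finish the proof. □

## 5 Discussions and Conclusions

**The constants.** For PSUM, Theorem 3.1 and Proposition 3.2 give $\frac{K-2}{4\sqrt{K-1}}\le c^*(K,K)\le\frac{\sqrt K}4$. The threshold is thus asymptotically half the value required in [6], and the constant $\frac14$ in (1.2) cannot be lowered uniformly. We have not optimized $\frac1{750}$. We do not determine the best constant when $p\ll K$, or the threshold when $p=2$.

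**Block dimension.** The dimension in Theorem 4.2 grows very quickly with $K$. In Theorem 4.1, blocks of dimension $O(\log K)$ already stall the method for any prescribed polynomial number of iterations. Whether (1.2) holds for scalar blocks is not settled here.

**Sampling with replacement.** The pseudocode of [6] draws indices independently, so fewer than $p$ distinct blocks may be updated. Lemma 3.1 still applies. The examples of Section 4, built for a given $p$, remain stalled as long as every iteration updates at least $p$ distinct blocks.

**Conclusions.** With fixed curvature, random sampling lowers the required proximal parameter from order $G\sqrt p$ to order $Gp/\sqrt K$. With exact block minimization, this gain can disappear entirely, even for smooth, strongly convex problems of bounded condition number. Under Assumptions A and B, the choice $c>G\sqrt p/4$ is optimal up to an absolute constant, and no rule for selecting $p\ge3$ blocks improves its order.
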